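# Local maximizers of the repulsive penalized likelihood for over-fitted normal mixtures with a common variance

Claude

*Autonomous unpublished manuscript*

**Abstract:** Huang, Tang and Yao showed that a penalty pushing the components of an over-fitted normal mixture apart yields a root-$n$ consistent local maximizer. We determine when this extends to all local maximizers near the true density, for univariate mixtures with a common variance and a compact parameter space. Let $M$ be the fitted order and $M_0$ the true order. If the variance is known or $M<2M_0$, the extension holds for all but countably many values of the penalty threshold. If the variance is unknown and $M\ge 2M_0$, it fails, and the worst local maximizer has exact Wasserstein rate $n^{-1/(4\lfloor M/M_0\rfloor)}$. We compute the penalized profile likelihood of the variance on the relevant range up to $O_p(1)$. It is a sawtooth whose peaks are protected by barriers of order $\log n$. These peaks survive SCAD, MCP and TLP penalties with vanishing thresholds. When $M$ is a multiple of $M_0$, the penalized EM algorithm ends at the slowest rate, with high probability, from an open set of initial values that does not depend on $n$. Finally, for a single normal population, every repulsive penalty of size $o_p(n)$ leaves a slow local maximizer with limiting probability at least one half.

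**Keywords and phrases:** Normal mixture model, repulsive penalty, local maximizer, Gauss–Hermite quadrature, order selection, EM algorithm.

## 1. Introduction

A mixture with too many components can reproduce the true density by emptying components or by merging them. Merging makes the Fisher information degenerate and is responsible for the slow rates in [8] and [9]. Huang, Tang and Yao [10] proposed to exclude it by adding the truncated logarithms of the distances between components to the log-likelihood. Their theorems give a local maximizer that is root-$n$ consistent. With a second penalty on the proportions, as in [11], they also give one that selects the true order.

These are existence statements. An EM algorithm returns whichever local maximizer attracts it, so it matters whether the repulsion really clears the degenerate region. Section 2.1 of [10] says that it does, for local as well as global maximizers, in a two-component example with known variance. We ask how far this extends, and answer the question for mixtures with a common variance. This is one of the two specifications fitted in the data analysis of [10]. We do not treat component-specific variances, and we do not contradict the existence theorems of [10].

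The answer changes at $M=2M_0$. Below this value, and for generic thresholds, every local maximizer near the true density is root-$n$ consistent. From this value on, with unknown variance and with probability tending to one, each $k=2,\dots,\lfloor M/M_0\rfloor$ gives a local maximizer that splits every true component into $k$ pieces. Its rate is $n^{-1/(4k)}$, and no local maximizer near the true density is slower than the last of these.

Such exponents are familiar from moment matching, and we claim no novelty for that mechanism. Lindsay [14] studied the moment problem with an unknown common variance. Wu and Yang [15] used Gauss quadrature and polynomial interpolation to obtain the minimax rate $n^{-1/(4k)}$ for $k$ components. See [4] and [16] for recent work on common covariances and unequal variances. The fourth-order degeneracy for two components appears in [5] and [13], and [6] obtained the rate $n^{-1/8}$ for EM with two symmetric components and fixed equal weights.

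Among results on the likelihood landscape, [12] constructed inconsistent population local maxima for fixed weights. Balanov and Bendory [2] showed that free weights remove all suboptimal population local maxima when the variance is known, although empirical ones can occur at moderate sample sizes. Our results concern a different regime. The weights are free, the truth is fixed, and the global maximizer is root-$n$ consistent. The slow local maximizers nevertheless persist, and the repulsion makes them deeper as $n$ grows.

Section 2 describes the profile likelihood and the rates of its local maximizers. Section 3 treats order selection, general repulsive penalties and the EM algorithm. Section 4 discusses the scope of the results. All proofs are in the Appendix.

## 2. Local maximizers for over-fitted mixture models

Let $\phi(x;\mu,\sigma^2)$ be the normal density and $H_r$ the monic Hermite polynomials, orthogonal for $N(0,1)$. The $k$-point *Gauss–Hermite rule* puts weights $w_1,\dots,w_k>0$ on the zeros $z_1<\dots<z_k$ of $H_k$. It is the only law with at most $k$ atoms that shares its first $2k-1$ moments with $N(0,1)$. Its integral of $H_{2k}$ is $-k!$.

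### 2.1. Motivating example

The following calculation is informal and is not used in the proofs. Fit two components to a sample from $N(0,1)$, using weights $1/2$, means $\pm\epsilon$ and variance $1-\epsilon^2$. The density ratio is $1-\epsilon^4H_4(x)/12+\cdots$. Put $u=\epsilon^4\sqrt{n/6}$. Up to terms free of $u$, the log-likelihood plus $\alpha\log|\mu_1-\mu_2|$ is approximately
$$Zu-\frac{u^2}{2}+\frac\alpha4\log u,\qquad Z\sim N(0,1).$$
This is maximized at $u=(Z+\sqrt{Z^2+\alpha})/2$, which is positive whatever the sign of $Z$. Thus $\epsilon$ has order $n^{-1/8}$.

To empty a component one must first unbalance the weights. That creates a third moment of order $\epsilon^3$, which the likelihood tolerates only if $\epsilon$ shrinks to about $n^{-1/6}$. The way out therefore begins by moving the components closer together, and the penalty opposes this move.

### 2.2. The profile likelihood and the exact rates

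Let $X_1,\dots,X_n$ be independent with density $f_0=\sum_{j=1}^{M_0}q_j\phi(\cdot\,;a_j,1)$. The $q_j$ are positive, the $a_j\in(-B,B)$ are distinct, and the unit variance is a normalization. For fixed $M>M_0$ we fit
$$f_\psi=\sum_{m=1}^M\pi_m\phi(\cdot\,;\mu_m,\sigma^2),\qquad \psi=(\pi,\mu,\sigma^2)\in\Omega .$$
Here $\Omega$ is the product of the closed simplex, $[-B,B]^M$, and a compact interval of positive numbers with $1$ in its interior. The variance is unknown unless we say otherwise.

Write $\ell$ for the log-likelihood and $\ell_0$ for its value at $f_0$. For fixed $\alpha,\gamma>0$, the criterion of [10] is
$$\widetilde\ell(\psi)=\ell(\psi)+\alpha R(\mu),\qquad R(\mu)=\sum_{l<m}\log\min(|\mu_l-\mu_m|,\gamma).\tag{2.1}$$
Local maximizers are taken relative to $\Omega$ and must have a finite criterion value. With $G_\psi$ and $G_0$ the mixing distributions of the means, and $W_1$ the Wasserstein distance, put
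$$K=\lfloor M/M_0\rfloor,\qquad W(\psi)=W_1(G_\psi,G_0)+|\sigma^2-1|,\qquad h(\psi)=\max_{1\le r\le2M}\Big|\int x^r(f_\psi-f_0)\Big|.$$
By Lemma 1 in the Appendix, $h$ vanishes exactly when $f_\psi=f_0$. We write $Y_n\asymp_p y_n$ if $Y_n/y_n$ and $y_n/Y_n$ are both $O_p(1)$.

For $0<\epsilon<1$ and $t>0$ define
$$V(\epsilon,t)=\sum_{l=2}^{M+1}(l-1)\log\rho_l,\qquad \rho_l=\operatorname{median}\{\epsilon,\ t\epsilon^{2-2l},\ 1\},$$
and let $V_n(\epsilon)=V(\epsilon,n^{-1/2})$.

**Theorem 1.** *Uniformly over $0<\epsilon\le n^{-1/(4K)}$,*
$$\max\{\widetilde\ell(\psi):\sigma^2=1-\epsilon^2\}=\ell_0+\alpha M_0V_n(\epsilon)+O_p(1).$$

The function $V_n$ is piecewise linear in $\log\epsilon$ and vanishes for $\epsilon\le n^{-1/4}$. For $2\le k\le K$, its slope is $\binom k2$ on $[n^{-1/(4k-2)},n^{-1/(4k)}]$ and $-k(3k+1)/2$ on $[n^{-1/(4k)},n^{-1/(4k+2)}]$. It therefore has a peak of height $-\frac{k-1}8\log n$ at $n^{-1/(4k)}$. Each peak carries a local maximizer.

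**Theorem 2.** *Let $2\le k\le K$. With probability tending to one, $\widetilde\ell$ has a local maximizer $\hat\psi$ with $\hat\sigma^2=1-\hat\epsilon^2$ and the following properties.*

*a. $\hat\epsilon\asymp_pn^{-1/(4k)}$, $W(\hat\psi)\asymp_pn^{-1/(4k)}$ and $h(\hat\psi)=O_p(n^{-1/2})$.*

*b. One can label $kM_0$ of its components by $(j,i)$ so that $\hat\pi_{ji}\to q_jw_i$ and $(\hat\mu_{ji}-a_j)/\hat\epsilon\to z_i$ in probability.*

*c. Every continuous path in $\Omega$ from $\hat\psi$ to $\{|\sigma^2-1|\le n^{-1/(2k-1)}\}$ contains a point where*
$$\widetilde\ell\le\widetilde\ell(\hat\psi)-\frac{\alpha M_0(k-1)}{8(2k-1)}\log n+O_p(1).$$

The target subset of [10] consists of points with exactly $M_0$ nonzero proportions. By part b, $\hat\psi$ does not even approach it. The next theorem shows that these examples are the worst possible, and that there are none when $M<2M_0$.

**Regularity condition on the threshold**

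(C1) None of the numbers $a_j\pm B$ and $a_j-a_{j'}$, $j\ne j'$, is an integer multiple of $\gamma$.

**Theorem 3.** *There is a constant $h_0>0$ with the following property. Let $\mathcal E_n$ be the supremum of $W(\psi)$ over all local maximizers of $\widetilde\ell$ with $h(\psi)\le h_0$.*

*a. Assume (C1). If $M<2M_0$, or if $\sigma^2$ is fixed at its true value, then $\mathcal E_n=O_p(n^{-1/2})$.*

*b. If $M\ge2M_0$ and the variance is unknown, then $\mathcal E_n\asymp_pn^{-1/(4K)}$.*

**Remark 1.** Condition (C1) excludes countably many $\gamma$ and serves only to handle the kink of the truncated logarithm.

**Remark 2.** The global maximizer is root-$n$ consistent for every $M$, by the reasoning of [10]. It satisfies $\widetilde\ell\ge\ell_0-O(1)$. Lemma 2 then gives $h=O_p(n^{-1/2})$ and $R=O_p(1)$, and Lemma 1(e) applies.

## 3. Order selection and computation

For order selection, [10] maximizes $\ell_p(\psi)=\widetilde\ell(\psi)-n\sum_mp_\lambda(\pi_m)$ and counts the positive proportions.

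**Regularity condition on the penalty on proportions**

(C2) The function $p_\lambda$, which may depend on the data, is continuous and nonnegative. It vanishes at $0$ and is constant on $[\tau_n,1]$, where $\tau_n\to0$ in probability.

This covers SCAD, MCP, TLP and the log-SCAD penalty of [11] when their thresholds vanish, whatever their heights. It does not cover the untruncated logarithmic penalty of [11].

**Corollary 1.** *Assume (C2) and $2\le k\le K$. With probability tending to one, $\ell_p$ has a local maximizer satisfying parts a and b of Theorem 2. This maximizer selects at least $kM_0$ components.*

### 3.1. General repulsive penalties

One might hope to repair the criterion by changing $\alpha$ or the logarithm. Let $R_n:[-B,B]^M\to[-\infty,0]$ be upper semicontinuous and possibly data dependent.

(C3) $R_n(\mu')\ge R_n(\mu)$ whenever $|\mu'_l-\mu'_m|\ge|\mu_l-\mu_m|$ for all $l,m$. Also, $R_n(\mu)=o_p(n)$ for each fixed $\mu$ with distinct entries.

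**Theorem 4.** *Let $f_0=\phi(\cdot\,;0,1)$ and $M\ge2$, and assume (C2) and (C3). Fix $\beta>0$ and a sequence $c_n\to0$. With probability at least $1/2-o(1)$, the criterion $\ell+R_n-n\sum_mp_\lambda(\pi_m)$ has a local maximizer whose $M$ proportions all exceed a positive constant and which satisfies*
$$c_nn^{-1/(4M)}\le W(\psi)\le\beta .$$

### 3.2. Computing algorithm

Put $g_{im}=\pi_m\phi(X_i;\mu_m,\sigma^2)/f_\psi(X_i)$. While all proportions exceed $\tau_n$, the common-variance form of the iteration (3.4)–(3.7) of [10] is
$$\pi_m^+=\frac1n\sum_ig_{im},\qquad \mu_m^+=\frac{\sum_ig_{im}X_i+\alpha\sigma^2\,\partial R/\partial\mu_m}{\sum_ig_{im}},\qquad(\sigma^2)^+=\frac1n\sum_{i,m}g_{im}(X_i-\mu_m)^2.\tag{3.1}$$
The peaks in Theorem 1 become narrower as $n$ grows, so one might expect the algorithm to miss them. In fact it reaches the slowest rate from a fixed open set.

**Theorem 5.** *Let $M=kM_0$ with $k\ge2$, and assume (C1). For every $\beta>0$ there are a nonempty open set $U\subset\Omega$ and constants $c,C>0$, none depending on $n$, such that the following holds with probability at least $1-\beta$ for all large $n$. From every initial value in $U$, all iterates of (3.1) have $\min_m\pi_m\ge c$, and all but finitely many satisfy*
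$$cn^{-1/(4k)}\le W(\psi)\le Cn^{-1/(4k)}.$$

Under (C2), the penalty on proportions thus never acts on these runs, and the algorithm reports $M$ components.

## 4. Conclusion and discussion

With an unknown common variance, the upper bound $M$ affects more than the constants. For generic $\gamma$, the root-$n$ conclusion of [10] extends to all local maximizers near $f_0$ exactly when $M<2M_0$. For example, $M=10$ and $M_0=3$ give a worst rate of $n^{-1/12}$. Theorem 4 shows that redesigning the repulsion cannot remove the problem in general. The slow maximizers of $\widetilde\ell$ do lie below its global maximum by a multiple of $\log n$, so comparing criterion values across restarts discards them once a good maximizer has been found.

The construction relies on the uniqueness of the Gauss–Hermite rule. With component-specific variances the moment equations have more unknowns, and our argument does not apply. We leave open whether degenerate local maximizers exist in that model.

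## Appendix: Proofs

Write $\delta=n^{-1/2}$, $s=1-\sigma^2$, $\epsilon=|s|^{1/2}$ and $\epsilon_k=\delta^{1/(2k)}$. Let $Z\sim N(0,1)$. We often use that $Eu^2(Z)\ge1$ for monic polynomials $u$, and that all norms on polynomials of bounded degree are equivalent.

Let $F_n$ and $F_0$ be the empirical and true distribution functions. The variable $\xi_n=\sqrt n\int|F_n-F_0|e^{x^2/8}dx$ has mean at most $\int\sqrt{F_0(1-F_0)}\,e^{x^2/8}dx<\infty$. It therefore suffices to work on $\{\xi_n\le\Xi\}$ for an arbitrary fixed $\Xi$, discarding events of vanishing probability where a uniform law of large numbers is used. Constants $c,C$ may depend on $\Xi$, and $n$ is large. Integration by parts gives
$$\Big|\sum_iu(X_i)-n\int uf_0\Big|\le\Xi\sqrt n\,\sup_x|u'(x)|e^{-x^2/8}.\tag{A.1}$$

Put $\|g\|=\sup_x(|g|+|g'|)e^{0.48x^2}$. For $\epsilon\le1/20$ we have $f_\psi\ge ce^{-0.51x^2}$ and $|f_\psi'|\le C(1+|x|)f_\psi$. Hence, if $\int g=0$,
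$$\sum_i\frac{g(X_i)}{f_\psi(X_i)}=-n\int\frac{g\,(f_\psi-f_0)}{f_\psi}+O(\sqrt n\,\|g\|).\tag{A.2}$$

Fix $b>0$ such that the intervals $[a_j-3b,a_j+3b]$ are disjoint and lie in $(-B,B)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-b,b]$ and vanishes off $(-2b,2b)$.

**Lemma 1.**

*(a) $h\ge c\epsilon^{2K}$.*

*(b) If $\epsilon\le1/20$, then $\|f_\psi-f_0\|\le Ch$.*

*(c) Let $s\ge0$ and $\epsilon\le1/20$. If $p$ is monic of degree at most $2M$ with all roots in $[-2B,2B]$, then for each $j$*
$$\Big|\sum_m\pi_m(\chi p)(\mu_m-a_j)-q_jEp(\epsilon Z)\Big|\le Ch.$$

*(d) $\sum_m\pi_m\min_j(\mu_m-a_j)^2+W^2\le C(h+\epsilon^2)$.*

*(e) If the means are at least $d>0$ apart, then $W\le C_dh$.*

*Proof.* Let $(\nu_1,\nu_2)$ be $(G_\psi,G_0*N(0,s))$ if $s\ge0$, and $(G_0,G_\psi*N(0,-s))$ otherwise. Then $f_\psi-f_0=\pm(\nu_1-\nu_2)*N(0,\sigma^2\wedge1)$. Convolution acts on moments by a triangular map with unit diagonal, so the first $2M$ moments of $\nu_1-\nu_2$ are $O(h)$.

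Take a monic $\omega$ of degree $M$, with roots in $[-B,B]$, that vanishes on the support of $\nu_1$. The measure $\nu_2$ is a mixture of laws of $a+\epsilon Z$ with $|a|\le B$. Therefore
$$\epsilon^{2M}\le\int\omega^2d\nu_2\le Ch.\tag{A.3}$$
In particular $h\ge c$ when $\epsilon>1/20$, and we may assume $\epsilon\le1/20$.

For smooth $g$, let $Q$ be its Hermite interpolant at the roots of $\omega^2$. The coefficients of $Q$ are at most $C\max_{r<2M}\sup_{[-B,B]}|g^{(r)}|$, and
$$|g(y)-Q(y)|\le\omega^2(y)\sup_{|t|\le B\vee|y|}|g^{(2M)}(t)|.$$
With (A.3), this gives
$$\Big|\int g\,d(\nu_1-\nu_2)\Big|\le Ch\max_{r\le2M}\sup_{\mathbb R}|g^{(r)}|.\tag{A.4}$$
Part (c) follows, because the Gaussian tails contribute $O(\epsilon^{2M})=O(h)$.

For (b), interpolate $g(y)=\partial_x^i\phi(x;y,\sigma^2\wedge1)$, $i=0,1$. Its derivatives satisfy
$$|g^{(r)}(t)|\le Ce^{-0.49(x-t)^2}\le Ce^{-0.48x^2+25t^2}.$$
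For $|t|\le B+\epsilon|Z|$ this is at most $Ce^{-0.48x^2+Z^2/8}$. Now use $E\{\omega^2(a+\epsilon Z)e^{Z^2/8}\}\le CE\omega^2(a+\epsilon Z)$ and (A.3).

For (a) with $s\ge0$, some interval $(a_j-2b,a_j+2b)$ contains at most $K$ means. Apply (c) to the product of $(y-\mu_m+a_j)^2$ over these means. For $s<0$, put $\omega_0=\prod_j(y-a_j)$. Since $\omega_0$ has simple roots,
$$Ch\ge\int\omega_0^2d\nu_2\ge c\int(\omega_0^2+\epsilon^2\omega_0'^2)\,dG_\psi\ge c\epsilon^2 .$$

For (d), the first $2M$ moments of $G_\psi-G_0$ are $O(h+\epsilon^2)$. Integrating $\omega_0^2$ bounds the sum in (d). Next move each $\mu_m$ to the nearest $a_j$, and compare the resulting masses with the $q_j$ by integrating the Lagrange polynomials of the $a_j$. This gives
$$W\le C\Big(h+\epsilon^2+\sum_m\pi_m\min_j|\mu_m-a_j|\Big),\tag{A.5}$$
and the Cauchy–Schwarz inequality completes (d).

For (e), take $4b<d$. The proof of (a) now gives $\epsilon^2\le Ch$. By (d), means farther than $b$ from every $a_j$ have weight $O(h)$. For a mean within $b$ of $a_j$, (A.4) with $g(y)=(y-a_j)\chi(y-a_j)$ gives $\pi_m|\mu_m-a_j|\le Ch$. Apply (A.5). ∎

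**Lemma 2.** *We have $\ell-\ell_0\le C-cnh^2$ on $\Omega$, and $\ell-\ell_0\ge-C-Cnh^2$ when $\epsilon\le1/20$.*

*Proof.* The Kullback–Leibler divergence $\int f_0\log(f_0/f_\psi)$ is at least the squared Hellinger distance, which is at least $ch^2$ by the Cauchy–Schwarz inequality. For $\epsilon\le1/20$ it is at most $\int(f_\psi-f_0)^2/f_\psi\le Ch^2$. In that range Lemma 1(b) bounds the derivative of $\log(f_\psi/f_0)$ by $Che^{x^2/8}$, so (A.1) proves both claims. For $\epsilon>1/20$ we have $h\ge c$, and the uniform law of large numbers applies. ∎

### Proof of Theorem 1

*Upper bound.* Let $s>0$ and $\epsilon\le1/20$. Fix $j$, and list the offsets $\mu_m-a_j$ as $y_1,\dots,y_M$ so that $d_l=|y_l|$ is nondecreasing. Put $d_{M+1}=2B$ and $\Pi_j=\prod_{l=2}^Md_l^{\,l-1}$. We claim that
$$e^R\le C\prod_j\Pi_j,\qquad\Pi_j\le Ce^{V(\epsilon,h)}.\tag{A.6}$$

For the first inequality, use $|y_l-y_{l'}|\le2d_l$ when $l'<l$ and $d_l\le b$. The remaining factors of $e^R$ are bounded above, and the remaining factors of $\Pi_j$ are bounded below.

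For the second, take the $\rho_l$ at $t=h$. We have $\rho_l\ge\epsilon$, and $\rho_{M+1}\ge c$ by (A.3). Let $A$ be a large constant. If $d_M\le A\epsilon$, the claim follows at once. Otherwise let $i$ be the first index with $d_i>A\epsilon$, and suppose by symmetry that $y_i>0$. The polynomial
$$p(y)=(y-d_i)(y+d_{i+1})\prod_{l<i}(y-y_l)^2$$
is nonnegative at every offset. With $u(z)=\prod_{l<i}(z-y_l/\epsilon)$, equivalence of norms gives
$$Ep(\epsilon Z)=-d_id_{i+1}\epsilon^{2i-2}\{1+O(1/A)\}Eu^2(Z).$$
Lemma 1(c) therefore yields $d_id_{i+1}\le C_1h\epsilon^{2-2i}$, with $C_1$ independent of large $A$.

Choose $A^2\ge C_1$. Then $h\epsilon^{-2i}\ge1$, so $\rho_l=1$ for $l>i$. Also $d_id_{i+1}\le C\rho_i$, and $d_l\le A\rho_l$ for $l<i$. Since $\Pi_j\le C(d_id_{i+1})^{i-1}\prod_{2\le l<i}d_l^{\,l-1}$, this proves (A.6).

Now $V(\epsilon,h)\le V_n(\epsilon)+C\log^+(h/\delta)$. Absorbing the logarithm into the quadratic term of Lemma 2 gives
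$$\widetilde\ell(\psi)-\ell_0\le\alpha M_0V_n(\epsilon)-cnh^2+C.\tag{A.7}$$

*Lower bound.* Let $k\le K$ be the least positive integer with $\epsilon^{2k}\le\delta$. Put $t=\delta\epsilon^{2-2k}\in[\epsilon^2,1)$ and $\tau=bt/\epsilon$. We use the matrix construction of Gauss–Radau rules [7]. Let $J$ be the symmetric tridiagonal matrix with diagonal $(0,\dots,0,\tau)$ and off-diagonal $(\sqrt1,\dots,\sqrt{k-1})$. Let $Y$ have its spectral law at the first coordinate, so that $EY^r=(J^r)_{11}$. Counting closed walks gives
$$EY^r=EZ^r\ \ (r\le2k-2),\qquad EY^{2k-1}=(k-1)!\,\tau,\qquad|EY^r|\le C(1+\tau)^{r-2k+2}\ \ (2k\le r\le 2M).$$
Thus $\epsilon^r(EY^r-EZ^r)=O(\delta)$ for all $r\le2M$.

The eigenvalues of $J$ are simple and at most $\tau+C$ in modulus. As $\tau\to\infty$, one is $\tau+O(1)$ and the others tend to the zeros of $H_{k-1}$. The product of their pairwise distances is therefore at least $c(1+\tau)^{k-1}$ for all $\tau\ge0$.

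Replace each atom $a_j$ of $G_0$ by the law of $a_j+\epsilon Y$. Give the unused components weight zero and fixed distinct means outside the intervals $[a_j-3b,a_j+3b]$. Then $h\le C\delta$ and
$$R\ge M_0\Big\{\tbinom{k-1}2\log\epsilon+(k-1)\log(\epsilon+bt)\Big\}-C\ge M_0V_n(\epsilon)-C.$$
Lemma 2 completes the proof. ∎

### Proof of Theorem 2 and Corollary 1

We treat $\ell_p$, of which $\widetilde\ell$ is the case $p_\lambda=0$. Put $w_*=\frac12\min_{j,i}q_jw_i$. Let $\mathcal S$ be the compact set on which $s>0$, $\delta^{1/(2k-1)}\le\epsilon\le\delta^{1/(2k+1)}$, and at least $kM_0$ proportions are at least $w_*$. Let $\hat\psi$ maximize $\ell_p$ on $\mathcal S$.

The preceding construction with $\epsilon=\epsilon_k$ and $\tau=0$ gives a point of $\mathcal S$ with $h\le C\delta$ and $R\ge M_0V_n(\epsilon_k)-C$. When $\tau_n<w_*$, this point minimizes $\sum_mp_\lambda(\pi_m)$ on $\mathcal S$. Hence
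$$\widetilde\ell(\hat\psi)\ge\ell_0+\alpha M_0V_n(\epsilon_k)-C.\tag{A.8}$$
On $\mathcal S$ we have $V_n(\epsilon)\le V_n(\epsilon_k)-|\log(\epsilon/\epsilon_k)|$. So (A.7) forces $\hat\epsilon\asymp\epsilon_k$ and $h\le C\delta$. Since $\ell\le\ell_0+C$, (A.6) and (A.8) also give
$$\Pi_j\asymp\hat\epsilon^{\,k(k-1)/2}\quad\text{for every }j.\tag{A.9}$$

Consider the measure with masses $\hat\pi_m\chi(\hat\mu_m-a_j)/q_j$ at the points $(\hat\mu_m-a_j)/\hat\epsilon$. By Lemma 1(c), its moments of order below $2k$ tend to those of $Z$, and its moment of order $2k$ is bounded. Every subsequence thus has a further subsequence converging weakly to a law with the first $2k-1$ moments of $Z$.

This law has at least $k$ atoms. Otherwise it would annihilate the square of a nonzero polynomial of degree below $k$. Hence $d_k=O(\hat\epsilon)$, and (A.9) gives $d_{k+1}\ge c$. The law therefore has exactly $k$ atoms and is the Gauss–Hermite rule. This proves part b.

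It follows that $\hat\psi$ is interior to $\mathcal S$ relative to $\Omega$, so it is a local maximizer. Part b gives $W\ge c\hat\epsilon$, and Lemma 1(d) gives $W\le C\hat\epsilon$. This proves part a. Any path in part c crosses $\{s>0,\ \epsilon=\delta^{1/(2k-1)}\}$. There we compare (A.7) with (A.8), using
$$\binom k2\Big(\frac1{4k-2}-\frac1{4k}\Big)=\frac{k-1}{8(2k-1)}.\qquad∎$$

### Proof of Theorem 3

Lemmas 1 and 2 and the argument below also apply when $\sigma^2=1$ is fixed.

*Step 1: every local maximizer with $h\le h_0$ has $h\le C\delta$.* By Lemma 1(a) we may assume $\epsilon\le1/20$.

Let $\zeta$ be a direction in the parameter space. By the heat equation, $\partial_\zeta f_\psi(x)$ results from applying to $\phi(x;\cdot,\sigma^2)$ a combination of derivatives of order at most two at the $\mu_m$. Interpolating at the roots of $\prod_m(y-\mu_m)^3$, as in Lemma 1, gives
$$\|\partial_\zeta f_\psi\|\le C\max_{r\le3M}\Big|\int x^r\partial_\zeta f_\psi\Big|.$$
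Suppose that $h>0$ and that, for some $N\ge3M$ and $\eta\le1$,
$$\max_{r\le N}\Big|\int x^r\{\partial_\zeta f_\psi-(f_\psi-f_0)\}\Big|\le\eta h.\tag{A.10}$$
Then $\|\partial_\zeta f_\psi\|\le Ch$, with $C$ independent of $N$ and $\eta$.

The functions $u=(f_\psi-f_0)/(hf_\psi)$ satisfy $|u|+|u'|\le Ce^{x^2/8}$. They form a totally bounded subset of $L^1(e^{-0.48x^2}dx)$, so finitely many polynomials approximate all of them to any given accuracy. Also $\int(f_\psi-f_0)^2/f_\psi\ge ch^2$. We can therefore fix $N$ and $\eta$ so that (A.10) implies
$$\int\partial_\zeta f_\psi\,(f_\psi-f_0)/f_\psi\ge ch^2.\tag{A.11}$$

Call $\zeta$ *$\kappa$-good* at $\psi$ if three conditions hold: (A.10); $\psi\pm t\zeta\in\Omega$ for some $t>0$; and $|\zeta_{\mu_l}-\zeta_{\mu_m}|\le\kappa|\mu_l-\mu_m|$ for all $l,m$. We claim that, for some $\kappa$ and $h_0$, every $\psi$ with distinct means and $0<h\le h_0$ has a $\kappa$-good direction.

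Suppose not. Consider the set of pairs $(\psi,v)$ such that $\psi$ has distinct means, $0<h(\psi)\le v$, and no direction is $(1/v)$-good at $\psi$. Its closure contains a point $(\psi_*,0)$. The set is semialgebraic by the Tarski–Seidenberg theorem, since moments are polynomials in $\psi$. The curve selection lemma [3, Proposition 8.1.13] states that any point in the closure of a semialgebraic set is the value at $0$ of a real analytic curve that lies in the set for small $t>0$. Let $(\psi(t),v(t))$ be such a curve.

The vector of the first $N$ moments of $f_{\psi(t)}-f_0$ equals $t^pm_*+O(t^{p+1})$, with $p\ge1$ and $m_*\ne0$. By Lemma 1(b), $h\asymp t^p$. Thus $\zeta=t\psi'(t)/p$ satisfies (A.10) for small $t$. By analyticity, each linear constraint defining $\Omega$ is either always active on the curve or inactive for all small $t>0$. Also $t\frac d{dt}\log|\mu_l(t)-\mu_m(t)|$ is bounded. So $\zeta$ is $\kappa$-good for a fixed $\kappa$, which contradicts $v(t)\to0$. This proves the claim.

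By (A.2) and (A.11), the one-sided derivative of $\widetilde\ell$ along $-\zeta$ is at least $cnh^2-C\sqrt n\,h-\alpha\kappa\binom M2$. At a local maximizer it is nonpositive, so $h\le C\delta$.

*Step 2: part b.* Lemma 1(a) and (d) give $W\le Ch^{1/(2K)}\le Cn^{-1/(4K)}$. Theorem 2 with $k=K$ gives the matching lower bound.

*Step 3: part a.* Here $\epsilon^2\le Ch\le C\delta$, so $\sum_m\pi_m\min_j(\mu_m-a_j)^2\le C\delta$. By Lemma 1(e), it suffices to bound the distances between means from below.

Suppose this fails. Then there is a sequence of samples with $\xi_n\le\Xi$ and $n\to\infty$, and of local maximizers, along which all means converge and at least two share a limit. We use paths $G_t$ of mixing distributions, with $\sigma^2$ fixed, such that for smooth $g$
$$\Big|\frac{d^i}{dt^i}\int g\,dG_t\Big|_{t=0}\le o(\delta)\max_{r\le3}\sup_{[-B,B]}|g^{(r)}|,\qquad i=1,2.\tag{A.12}$$
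Along such a path the first two derivatives of the density have norm $o(\delta)$. By (A.1) and (A.2), those of $\ell$ are $o(1)$.

Let $S$ index all means with a given limit, where $|S|\ge2$. First suppose the limit is not one of the $a_j$. Then the weights in $S$ are $O(\delta)$. Dilate these means by the factor $1+t$, $t\ge0$, about the one of largest modulus. The path is feasible and satisfies (A.12), while $R$ has right derivative $\binom{|S|}2+o(1)$. This is impossible, so no such group exists.

Now suppose the limit is $a_j$. Let $p_m$ be the normalized weights on $S$ and $\bar\mu$ the corresponding mean. Put $x_m=\mu_m-\bar\mu$ and $v=\sum_Sp_mx_m^2=O(\delta)$. If $v=0$, dilation about $\bar\mu$ increases $R$ and leaves $\ell$ unchanged. Hence $v>0$, and some $i\in S$ has $\theta=p_ix_i^2/v\ge1/M$. Define
$$p_m(t)=p_m\{1+t(1_{m=i}-p_i)\},\qquad\mu_m(t)=\bar\mu+\frac{x_m-tp_ix_i}{\sqrt{(1+t\theta)(1-tp_i)}}.$$
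This path is feasible for both signs of $t$, and it preserves the mass, mean and variance of the group. After subtracting the quadratic Taylor polynomial of $g$ at $\bar\mu$, we obtain (A.12) from
$$\sum_Sp_m(|x_m|+p_i|x_i|)^3\le Cv\max_S|x_m|=o(\delta).$$
The pairs within $S$ contribute $\frac12\binom{|S|}2(\theta^2+p_i^2)\ge1/(2M^2)$ to the second derivative of $R$.

To avoid the kink, any other mean that differs from a member of $S$ by an exact multiple of $\gamma$ is translated together with that member. By (C1), its limit is neither $\pm B$ nor a true mean. It is therefore free to move and has weight $O(\delta)$, so (A.12) persists. By the first case it stays away from all other means.

Every pair at distance exactly $\gamma$ now keeps that distance, so $R$ is smooth near $t=0$. Pairs not contained in $S$ contribute $o(1)$ to its second derivative. Thus $\widetilde\ell$ has a positive second derivative along the path, which is a contradiction. ∎

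### Coordinates for Theorems 4 and 5

Let $M=kM_0$, $\sigma^2=1-\epsilon^2$ and $\mu_{ji}=a_j+\epsilon v_{ji}$, with $v$ bounded. Define vectors $y_r=(y_{jr})_{j\le M_0}$ by
$$y_{jr}=\sum_{i=1}^k\pi_{ji}H_r(v_{ji})-q_j1_{r=0},$$
and let $y=(y_0,\dots,y_{2k-1})$, where $\sum_jy_{j0}=0$. The Jacobian of this map is a confluent Vandermonde matrix up to invertible factors. So $y$ is a smooth coordinate for $(\pi,v)$ near the *Gauss–Hermite shape* $(q_jw_i,z_i)$, which corresponds to $y=0$. Near that shape, $y_{j,2k}=-k!\,q_j+O(|y|)$.

Mehler's formula and Taylor's theorem give
$$f_\psi-f_0=\sum_{r=0}^{2k}\frac{\epsilon^r}{r!}\sum_jy_{jr}H_r(x-a_j)\phi(x;a_j,1)+\epsilon^{2k+1}\Gamma,\tag{A.13}$$
where $\Gamma$ and its derivatives in $(\epsilon,\pi,v)$ have bounded norm.

### Proof of Theorem 4

Here $k=M$. Fix $A>z_M$ and a small $\epsilon_0$. Let $\hat\psi$ maximize $\ell+R_n$ on the compact cone
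$$\mathcal C=\{0\le\epsilon\le\epsilon_0,\ |v_m|\le A,\ \pi_m\ge w_*\text{ for all }m\}.$$
The penalty on proportions is constant on $\mathcal C$ once $\tau_n<w_*$. Comparison with the Gauss–Hermite shape at any fixed scale $\epsilon'$, using Lemma 2 and (C3), gives $\hat\epsilon^{4M}\le C\epsilon'^{4M}+o_p(1)$. So the maximum is finite and $\hat\epsilon=o_p(1)$.

Put $Z_r=(n\,r!)^{-1/2}\sum_iH_r(X_i)$, which is bounded by (A.1), and $\theta_r=(n/r!)^{1/2}\epsilon^ry_r$. If $h\le C\delta$, then $u=f_\psi/f_0-1$ satisfies $|\log(1+u)-u+u^2/2|\le C\delta^3e^{0.12x^2}$. Moreover $\epsilon^{2M+1}=o(\delta)$. By (A.1) and (A.13), uniformly over such points of $\mathcal C$,
$$\ell-\ell_0=\frac12\sum_{r=1}^{2M}\{Z_r^2-(Z_r-\theta_r)^2\}+o(1).\tag{A.14}$$

Work on the event $Z_{2M}\le-\eta$, whose limiting probability tends to $1/2$ as $\eta\downarrow0$. Define $\psi_*\in\mathcal C$ by
$$\epsilon_*^{2M}=-Z_{2M}\,\delta\sqrt{(2M)!}/M!,\qquad y_r=\sqrt{r!}\,Z_r\delta\epsilon_*^{-r}=o(1)\quad(1\le r<2M).$$
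Then $\theta_r=Z_r+o(1)$ for every $r\le2M$.

If $c$ is small, every point of $\mathcal C$ with $\epsilon\le c\epsilon_*$ has $|\theta_{2M}|\le\eta/2$ and smaller pairwise distances than $\psi_*$. Its likelihood is strictly smaller than that of $\psi_*$, by Lemma 2 if $h/\delta$ is large and by (A.14) otherwise. Therefore $\hat\epsilon\ge c\epsilon_*$.

Suppose that $|y(\hat\psi)|$ stays above a positive constant along a subsequence. Then $h\ge c\hat\epsilon^{2M-1}$, so $\ell(\hat\psi)-\ell_0\le C-cn\hat\epsilon^{4M-2}$. For a large constant $A'$, the Gauss–Hermite shape at scale $A'\hat\epsilon$ has larger pairwise distances and satisfies $\ell-\ell_0\ge-C-Cn\hat\epsilon^{4M}$. It beats $\hat\psi$, because $\hat\epsilon\to0$ and $n\hat\epsilon^{4M-2}\to\infty$.

Hence $y(\hat\psi)\to0$. By compactness and uniqueness of the Gauss–Hermite rule, the shape of $\hat\psi$ converges to it up to labels. So $\hat\psi$ is interior to $\mathcal C$ and $W(\hat\psi)\asymp\hat\epsilon$. Letting $\eta\downarrow0$ and $\Xi\to\infty$ finishes the proof. ∎

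### Proof of Theorem 5

We bound the length of the trajectory by gradient inequalities, in the manner of [1]. Constants $L$ (large) and $\eta,b_1,\epsilon_0$ (small) are chosen in this order. The constants $c,C$ do not depend on $\epsilon_0$.

Work in $\mathcal D=\{0<\epsilon\le b_1,\ |y|\le b_1\}$. Put $E=\ell_0-\widetilde\ell$ and $\bar\alpha=\alpha M_0\binom k2$. By (C1), $\alpha R-\bar\alpha\log\epsilon$ is a smooth function of $(\epsilon,y)$ up to $\epsilon=0$. The functions $H_r(x-a_j)\phi(x;a_j,1)$ are linearly independent, so (A.13) and Lemmas 1 and 2 give
$$h\asymp\max_{r\le2k}\epsilon^r|y_r|,\qquad cnh^2-C\le E-\bar\alpha\log(1/\epsilon)\le Cnh^2+C.\tag{A.15}$$
In particular, $E\asymp nh^2+\log(1/\epsilon)$.

Call $r\le2k$ *active* if $\epsilon^r|y_r|\ge\eta(h+\delta)$. Call a point *terminal* if $h\le L\delta$ and $2k$ is active.

*Step 1: gradient inequalities.* We claim the following.

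(i) If $L\delta<h\le\epsilon$, then $|\nabla E|\ge cnh^2/\epsilon$.

(ii) If $h>L\delta$ and $h\ge\epsilon^{k+3/4}$, then $|\nabla E|\ge cnh\epsilon^{k-1}$.

(iii) If $h\le L\delta$ and the point is not terminal, then $|\nabla E|\ge c/\max\{\epsilon,\ |y_r|:r\ge1\text{ active}\}$.

A direction $(\dot\epsilon,\dot y)$ has length at most $C(|\dot\epsilon|+|\dot y|)$ in the coordinates $\psi$.

For (i), let $r$ be the largest active index. If $r=0$, take only $\dot y_0=y_0$. Otherwise take $\dot\epsilon=\epsilon/r$ and $\dot y_l=(1-l/r)y_l$ for $l<r$, leaving the other coordinates fixed. In the second case $|y_l|\le Ch\epsilon^{-l}\le C\epsilon/\eta$, so in both cases the length is $O(\epsilon)$. By (A.13), the derivative $\dot f$ of the density satisfies $\|\dot f-(f_\psi-f_0)\|\le C(\eta+b_1)h$. Also $|\dot R|\le C$. These two constants do not depend on $\eta$. So (A.2) gives $\dot E\ge cnh^2$ when $L$ is large.

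For (ii), keep $\epsilon$ fixed and take $\dot\pi_{ji}=y_{j0}/k$. Choose $\dot v$ so that $\dot y_r=y_r$ for $1\le r\le k$. This is possible because $(\pi_{ji}H_r'(v_{ji}))_{r,i\le k}$ is invertible. The length is at most $|\dot\pi|+\epsilon|\dot v|\le Ch\epsilon^{1-k}$. Also $\|\dot f-(f_\psi-f_0)\|\le C\epsilon^{k+1}\le Cb_1^{1/4}h$. Again $\dot E\ge cnh^2$.

For (iii), take $\dot\epsilon=\epsilon$, with $\dot y_r=-ry_r$ for active $r$ and $\dot y_r=0$ for the other $r<2k$. Then $\|\dot f\|\le C\eta L\delta$, so $|\dot\ell|\le C\eta L^2$. On the other hand, $\alpha\dot R=\bar\alpha+O(b_1)$. Thus $\dot E\le-\bar\alpha/2$.

*Step 2: one EM step.* Suppose $\epsilon+|y|\le b_1/2$, $\epsilon\le C\epsilon_0$ and $h+\delta\le\epsilon^{k+1/4}$. Put $\Delta=\psi^+-\psi$. By (A.2), $|\nabla E|\le Cn(h+\delta)$. The iteration (3.1) can be written as
$$-\frac{dE}n=\sum_m\frac{\Delta\pi_m\,d\pi_m}{\pi_m}+\sum_m\frac{\pi_m^+\Delta\mu_m\,d\mu_m}{\sigma^2}+\frac{\Delta\sigma^2\,d\sigma^2}{2\sigma^4}.$$
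This bilinear form is close to the complete-data information $I_c$ at $\epsilon=0$, $y=0$, which is positive definite. Hence $|\Delta|\le C\epsilon^{9/4}$. The step changes $\log\epsilon$ and $y$ by $O(\epsilon^{1/4})$, so the segment from $\psi$ to $\psi^+$ stays in $\mathcal D$.

On this segment the Hessian of $R/n$ is $O(\delta^2/\epsilon^2)=O(\epsilon^2)$. By the uniform law of large numbers, the Hessian of $E/n$ is then close to the Fisher information $I$ at $\epsilon=0$, $y=0$. Since $0\le I\le I_c$, Taylor's formula gives
$$|\Delta|\asymp|\nabla E|/n\le C(h+\delta),\qquad E(\psi)-E(\psi^+)\asymp|\Delta|\,|\nabla E|.\tag{A.16}$$

*Step 3: control of the scale.* Let $U$ be a neighborhood of $(\epsilon,y)=(\epsilon_0,0)$ on which $\epsilon\asymp\epsilon_0$, $|y|\le\epsilon_0$ and $h\le C\epsilon_0^{2k}$. We show by induction that all iterates satisfy the hypotheses of Step 2. The estimates below concern an iterate whose predecessors all satisfy them.

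The values $E_t$ decrease, so $\epsilon^{4k}\le CE_t/n\le C\epsilon_0^{4k}$. Let $T$ be the first time with $h\le L\delta$, and put $\bar\epsilon=(\mu_{1k}-\mu_{11})/(z_k-z_1)\asymp\epsilon$. We claim that $E\le n\bar\epsilon^{2k+1}$ up to time $T$.

This holds on $U$. A step from a point with $E\le n\bar\epsilon^{2k+1}/2$ preserves it, because $\bar\epsilon$ changes by a small relative amount. At any other point before $T$ we have $n\epsilon^{2k+1}\le CE\le Cnh^2\log(1/\epsilon)$, so (ii) applies. Then $E$ falls by at least $cn\epsilon^{2k-1/4}|\Delta|$, while $n\bar\epsilon^{2k+1}$ falls by at most $Cn\epsilon^{2k}|\Delta|$. This proves the claim.

After time $T$, (A.15) and the monotonicity of $E$ keep $\epsilon$ above a constant multiple of its value at $T$. At all times, therefore,
$$h+\delta\le C(E/n)^{1/2}\le C\epsilon^{k+1/2}\le\epsilon^{k+1/4}.\tag{A.17}$$

*Step 4: control of the shape.* Let $\Lambda_t=\sum_{u<t}|\Delta_u|$. The variables $(\pi,y_1,\dots,y_k)$ are also local coordinates for the shape. So (A.15) and (A.17) give
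$$|y(t)|\le C(\Lambda_t+\epsilon_0^{1/2}).\tag{A.18}$$
We bound $\Lambda_t$ up to the first terminal time.

First consider steps with $h>L\delta$, and steps for which the maximum in (iii) is $\epsilon$. By (i), (iii) and (A.16),
$$|\Delta_t|\le C\epsilon\log(1/\epsilon)\frac{E_t-E_{t+1}}{E_t}\le C\Big\{(E_t/n)^{1/(8k)}-(E_{t+1}/n)^{1/(8k)}\Big\}.$$
The last inequality uses $\epsilon\log(1/\epsilon)\le C(E_t/n)^{1/(8k)}$ and concavity. These steps have total length at most $C\epsilon_0^{1/2}$.

Every other step has a *type* $r\in\{1,\dots,2k-1\}$, namely an index attaining the maximum in (iii). At such a step, $|y_r|\asymp\delta\epsilon^{-r}\asymp\delta e^{rE_t/\bar\alpha}$. Also $E_t-E_{t+1}\le C$ by (A.16). Hence
$$|\Delta_t|\le C\delta\big(e^{rE_t/\bar\alpha}-e^{rE_{t+1}/\bar\alpha}\big).$$
If type $r$ first occurs at time $t_r$, all steps of this type have total length at most $C|y_r(t_r)|\le C(\Lambda_{t_r}+\epsilon_0^{1/2})$. Taking the at most $2k-1$ types in order of first occurrence gives $\Lambda_t\le C\epsilon_0^{1/2}$. By (A.18), $|y|\le C\epsilon_0^{1/2}$ up to the first terminal time.

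At a terminal point $\epsilon\asymp\epsilon_k$, so $E\le\bar\alpha\log(1/\epsilon_k)+C$ from then on. By (A.15), the later iterates satisfy
$$c(\epsilon/\epsilon_k)^{4k}\le c'nh^2\le\bar\alpha\log(\epsilon/\epsilon_k)+C.$$
They therefore have $\epsilon\asymp\epsilon_k$, $h\le C\delta$ and $|y|\le C\epsilon_k$. For small $\epsilon_0$ this closes the induction. All iterates stay in $\mathcal D$, where the proportions are bounded below and $W\asymp\epsilon$.

Finally, (i), (iii) and (A.16) show that each step from a nonterminal point lowers $E$ by at least $c/n$. Since $E>0$, a terminal point is reached after finitely many steps. From then on, $W\asymp\epsilon_k=n^{-1/(4k)}$. ∎
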